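# A Bayesian Truth Serum with Three Answers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Robust Bayesian Truth Serum (RBTS) of Witkowski and Parkes elicits binary signals from $n\ge3$ agents whose common prior is unknown to the center. It asks every agent for a real-valued prediction, and signal reports alone are known to be insufficient. We show that the prediction can be replaced by a single additional answer. For every $n\ge 3$, we give a deterministic mechanism with bounded payments and at most three answers per agent. For every prior admitted by RBTS, it has exactly one truthful equilibrium, and in this equilibrium every misreport of a signal is strictly worse. The equilibrium is regular, and it mixes between answers that report the same signal. No finite mechanism can avoid such mixing for all priors, and neither two answers nor two agents would suffice. For $m$ signal values and conditionally independent, stochastically relevant signals, we show that $m+\Theta(\lceil m/n\rceil)$ answers per agent are necessary and sufficient for a regular equilibrium of this kind, for all $n\ge3$. For $n\ge 24m$, the number is exactly $m+1$.

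## Introduction

A platform that collects ratings or labels can rarely check them. Peer prediction (Miller, Resnick, and Zeckhauser 2005) rewards honesty by comparing the reports of different agents, but it requires the center to know their common prior. The Bayesian Truth Serum (Prelec 2004) removes this requirement in large populations by also asking each agent to predict the reports of the others. RBTS (Witkowski and Parkes 2012) uses the same two reports and needs only three agents when signals are binary.

The prediction turns a choice between two answers into a choice from a continuum. Witkowski and Parkes point out that it also becomes more demanding as the number of signals grows. Some addition to the signal report is unavoidable (Jurca and Faltings 2011). How small can this addition be?

Rounding the prediction does not work. RBTS needs a number that lies between an agent's two possible posteriors, and these can be arbitrarily close. However, a mixed strategy on finitely many answers also specifies a real number, and a risk-neutral agent responds to this number exactly. We design payments under which the equilibrium mixing probabilities are the parameters that the center is missing.

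We obtain three results, all for a common prior with conditionally independent signals.

1. For binary signals and any $n\ge3$, three answers per agent suffice for all admissible priors (Theorem 6). Neither the number of answers nor the number of agents can be reduced while keeping the other (Propositions 2 and 3).
2. For $m$ signals and any $n\ge3$, $m+\lceil 24m/n\rceil$ answers suffice for all admissible priors (Theorem 10).
3. Every mechanism that works for all admissible priors gives some agent at least $m+\lceil m/(8(n-1))\rceil$ answers (Theorem 5).

Our equilibria give strict incentives for the signal, but they are mixed, whereas the equilibrium of RBTS is pure. Proposition 2 shows that every finite mechanism has to make this concession. As with RBTS, we do not exclude untruthful equilibria.

## Related Work

Jurca and Faltings (2011) and Radanovic and Faltings (2013) show that signal reports alone cannot be strictly incentivized when the prior is unknown. Mechanisms for small populations and non-binary signals are given by Radanovic and Faltings (2013; 2014) and Zhang and Chen (2014). All of these collect real-valued predictions. Riley (2014) makes predictions optional, but they remain part of the message space.

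Closest in purpose are the Bayesian markets of Baillon (2017), in which agents with binary signals only take trading decisions. These decisions respond to a random price drawn from a continuum, so the real number is supplied by the center. The bets of Baillon and Xu (2021) compare several items. We use one question and one fixed, finite payment table. We know of no earlier mechanism of this form that covers all admissible priors.

Several of our tools are borrowed:

- Conditioning on one peer's signal and scoring against another's is the idea behind RBTS.
- The uniqueness argument in Theorem 6 is that of three-player matching pennies (Jordan 1993).
- Arithmetic on mixing probabilities is used by Datta (2003) and by Daskalakis, Goldberg, and Papadimitriou (2009).
- Proposition 12 uses the square root agreement rule of Kamble et al. (2018).

It is also known that indirect mechanisms can exploit the agents' knowledge of the prior (see, e.g., Whitmeyer 2026). The difficulty specific to our problem is that a bet which controls a mixing probability is also available to an agent who lies. Its value to her must stay below the cost of lying, however weak the signals are.

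## The Setting

There are $n\ge2$ risk-neutral agents and an unobserved *type* $T$ with finitely many values. Agent $i$ observes a *signal* $S_i\in\{1,\dots,m\}$, where $m\ge2$. Given $T$, the signals are independent with distribution $\theta_a=\Pr(S_i=a\mid T)$. We treat $\theta=(\theta_1,\dots,\theta_m)$ as a random vector. Its distribution is the *common prior*, which is known to the agents but not to the center.

**Definition 1.** A prior is *admissible* if every type has positive probability, every $\theta_a$ is always positive, and no ratio $\theta_a/\theta_b$ with $a\ne b$ is constant across types.

The last condition is stochastic relevance: different signals lead to different posteriors. For $m=2$, these are the admissible priors of Witkowski and Parkes, once identical types are merged.

A *finite mechanism* gives each agent a finite set of *answers*. Each answer has a *label* in $\{1,\dots,m\}$, which is the signal that it reports. For every label, each agent has one *base* answer and possibly some *extra* answers. The agents answer simultaneously, and payments are a fixed function of their answers.

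**Definition 2.** A mixed strategy profile is *truthful* if every agent uses only answers labeled with her signal. A truthful Bayes-Nash equilibrium is *signal-strict* if, for every agent and signal, every answer with another label has strictly lower expected payment. A *finite truth serum* is a finite mechanism with a signal-strict truthful equilibrium for every admissible prior.

We prove our lower bounds for this notion. It allows the extra answers to be irrelevant to an agent's own payment, in which case nothing determines how she mixes. For our main constructions we therefore require more.

A truthful profile is described by the vector $x$ of probabilities of the extra answers, each conditional on the signal that labels it. For each extra answer, take its expected payment minus that of the base answer with the same label, conditional on that signal. Let $\Phi(x)$ be the vector of these differences.

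**Definition 3.** A signal-strict truthful equilibrium $x$ is *regular* if it uses every answer with positive probability and the Jacobian of $\Phi$ at $x$ is nonsingular. A finite truth serum is *regular* if it has such an equilibrium for every admissible prior.

This is an instance of the regularity condition that underlies the purification of mixed equilibria (Harsanyi 1973). By the implicit function theorem, a regular equilibrium is isolated and survives small changes to the payments.

Suppose that the other agents are truthful and that an answer has expected payment $F(\theta)$ given the type. By Bayes' rule, its expected payment to an agent with signal $a$ is

$$\frac{E[\theta_aF(\theta)]}{E[\theta_a]}.\tag{1}$$

We write binary signals as $l$ and $h$. Let $p_s$ be the probability that a further agent has signal $h$, given one signal $s$. Let $p_{ss'}=p_{s's}$ be the same probability given two signals.

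**Lemma 1** (Witkowski and Parkes 2012). *For every admissible binary prior, $1>p_h>p_l>0$ and $1>p_{hh}>p_{hl}>p_{ll}>0$.*

*Proof.* Reweight the prior by a positive function $f$ of the type. Since $\theta_h$ still has positive variance,
$$E[f\theta_h^2]/E[f\theta_h]>E[f\theta_h\theta_l]/E[f\theta_l].$$
Both sides lie in $(0,1)$. Take $f=1$, $f=\theta_h$ and $f=\theta_l$. □

## Limits of Finite Mechanisms

### Mixing and a Third Agent

**Proposition 2.** *For every finite mechanism, there is an admissible prior with two types for which no pure profile is a signal-strict truthful equilibrium.*

*Proof.* For a pure truthful profile, let $G(\theta)$ be the expected payment of agent 1's answer for signal 1 minus that of her answer for signal 2, given $\theta$. This is a polynomial, and only finitely many such polynomials arise.

Choose an interior point $\theta^\circ$ of the simplex at which none of them vanishes, apart from those that vanish on the whole simplex. On some neighborhood of $\theta^\circ$, each is positive throughout, negative throughout, or zero throughout. Choose $\theta'$ in this neighborhood so that the ratios $\theta'_a/\theta^\circ_a$ are distinct. The uniform prior on $\{\theta^\circ,\theta'\}$ is admissible. By Equation 1, signal-strictness requires $E[\theta_1G]>0>E[\theta_2G]$, which is impossible. □

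Without extra answers, the only truthful profile is pure. Proposition 2 thus contains the known fact that $m$ answers do not suffice.

**Proposition 3.** *In every finite truth serum with $n=m=2$, each agent has at least four answers.*

*Proof.* Suppose that agent 2 has at most three answers. By symmetry, assume that only one of them is labeled $l$. Take a signal-strict truthful equilibrium, together with one answer that agent 1 uses for $h$ and one that she uses for $l$. When agent 2 has signal $h$ with probability $p$, the difference between their expected payments is
$$G(p)=(1-p)G(0)+pG(1).$$
Here $G(0)$ belongs to a finite set and $|G(1)|\le C$, where the set and $C$ depend only on the mechanism.

We have $G(p_l)<0<G(p_h)$ and $p_l<p_h$, so $G(0)<0$. Hence $G(0)\le-c$ for some $c>0$ that depends only on the mechanism. It follows that $Cp_h>c(1-p_h)$ for every admissible prior. This fails when $\theta_h$ is small for all types. □

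### The Number of Answers

Our general bound counts the rankings of one agent's answers that the mixing of the other agents can produce.

**Theorem 4** (Warren 1968). *Consider $N\ge d$ real polynomials in $d\ge1$ variables, each of degree at most $D$, where $D\ge1$. They realize at most $(4eDN/d)^d$ sign vectors in $\{-1,+1\}^N$.*

**Theorem 5.** *If a finite truth serum has at most $m+q$ answers per agent, then*
$$(n-1)\,q\ \ge\ \max\left\{\frac m8,\ \frac{\ln m!}{\ln(87nm)}\right\}.$$
*This holds even if the mechanism is only required to work for admissible priors with two types.*

*Proof.* By Proposition 2, $q\ge1$. Let $d=(n-1)q$ and $N=m(m-1)/2$. If $d>N$, then $d\ge m$ and we are done. Assume that $d\le N$.

Let $\theta^\circ$ be the uniform distribution on signals. For each answer $r$ of agent 1, let $f_r$ be its expected payment given $\theta^\circ$, as a function of the other agents' truthful strategies. These strategies are described by at most $d$ probabilities, and $f_r$ is affine in those of each agent. We can therefore regard $f_r$ as a polynomial of degree at most $n-1$ in $d$ variables. It does not depend on the prior.

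Take any positive distribution $\theta'$ with distinct coordinates. The uniform prior on $\{\theta^\circ,\theta'\}$ is admissible. After signal $a$, the posterior probability of $\theta^\circ$ is $\gamma_a=1/(1+m\theta'_a)$.

Fix a signal-strict truthful equilibrium for this prior. Let $r_a$ be an answer that agent 1 uses for signal $a$, and let $v_a$ and $v'_a$ be its expected payments given $\theta^\circ$ and $\theta'$. If $\gamma_a>\gamma_b$, the affine function
$$\gamma\mapsto\gamma(v_a-v_b)+(1-\gamma)(v'_a-v'_b)$$
is negative at $\gamma_b$ and positive at $\gamma_a$. It is therefore positive at 1, which gives $v_a>v_b$. At the equilibrium strategies, $f_{r_1},\dots,f_{r_m}$ are thus ranked in the same order as $\gamma_1,\dots,\gamma_m$. As $\theta'$ varies, all $m!$ strict rankings occur.

If agent 1 has $q_a$ extra answers labeled $a$, there are $\prod_a(1+q_a)\le2^q\le2^d$ tuples $(r_1,\dots,r_m)$. For each tuple, apply Theorem 4 to the $N$ differences $f_{r_a}-f_{r_b}$. This gives

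$$m!\ \le\ 2^d\left(\frac{4e(n-1)N}{d}\right)^d=\left(\frac{4e\,m(m-1)}{q}\right)^d.\tag{2}$$

For $m\ge3$, we have $4e\,m(m-1)\le m^4$ and $m!\ge m^{m/2}$, so $d\ge m/8$. For $m=2$, the same bound follows from $d\ge1$. Hence $q\ge m/(8n)$, and the base on the right of Equation 2 is at most $32enm\le87nm$. Taking logarithms gives the second bound. □

## The Three-Answer Truth Serum

In this section, signals are binary and $n\ge3$, as in RBTS.

### The Mechanism

Agents 1 and 2 choose from $\{l,h,h^*\}$, agent 3 chooses from $\{l,h,l^*\}$, and all other agents choose from $\{l,h\}$. The label of an answer is its letter.

Let $x_j=1$ if agent $j$'s label is $h$, and let $z_j=1$ if her answer is starred. Otherwise these variables are 0. For $k\neq j$, define the bets
$$B_{jk}=x_jx_k-z_j\quad(j=1,2),\qquad B_{3k}=(1-x_3)x_k-z_3,$$
and let
$$V=z_3x_1-z_1(1-x_3).$$

The bet $B_{jk}$ is active when agent $j$ reports the signal for which she has two answers. It then pays 1 if agent $k$ reports $h$, and it costs 1 if agent $j$ uses her star. Its expected price is thus agent $j$'s mixing probability. The scores are:

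| Agent | Answer $l$ | Answer $h$ | Starred answer |
|---|---|---|---|
| 1 | $-B_{23}$ | $B_{32}$ | $2B_{32}$ |
| 2 | $V$ | $B_{13}$ | $2B_{13}$ |
| 3 | $-2B_{21}$ | $B_{12}$ | $-B_{21}$ |
| $i\ge4$ | $-B_{21}$ | $B_{12}$ | none |

Every score $u$ is an integer between $-2$ and $2$. The payment is $(u+2)/4$.

**Example 1.** Take the running example of Witkowski and Parkes, in which $\theta_h=0.8$ with probability $0.7$ and $\theta_h=0.1$ otherwise. In the truthful equilibrium, agents 1 and 2 star a high signal with probabilities $0.795$ and $0.664$. Agent 3 stars a low signal with probability $0.664$. Agent 1's expected score is 0 after either signal. Her best misreport has expected score $-0.100$ after a high signal and $-0.325$ after a low signal.

### Incentive Compatibility

For $j\le3$, let $\alpha_j$ be the probability that agent $j$ uses her star, given the signal that labels it.

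**Theorem 6.** *For every $n\ge3$ and every admissible binary prior, the three-answer mechanism has exactly one truthful equilibrium, given by*
$$(\alpha_1,\alpha_2,\alpha_3)=(p_{hh},\,p_{hl},\,p_{hl}).$$
*This equilibrium is signal-strict and regular.*

*Proof.* Suppose that the agents other than $i$ are truthful, and let $i\notin\{j,k\}$. Conditioning on agent $j$'s signal gives

$$E[B_{jk}\mid S_i=s]=\begin{cases}p_s(p_{sh}-\alpha_j),&j=1,2,\\(1-p_s)(p_{sl}-\alpha_3),&j=3.\end{cases}\tag{3}$$

The variable $V$ vanishes unless $S_1=h$ and $S_3=l$, so

$$E[V\mid S_2=s]=p_s(1-p_{sh})(\alpha_3-\alpha_1).\tag{4}$$

*Uniqueness.* By Equation 3, the gains in score from adding the star to a truthful report are
$$\Phi_1=(1-p_h)(p_{hl}-\alpha_3),\qquad \Phi_2=p_h(p_{hh}-\alpha_1),\qquad \Phi_3=p_l(p_{hl}-\alpha_2).$$
Consider any truthful equilibrium. All posteriors lie in $(0,1)$, and there are two cases to exclude:

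- If $\alpha_1>p_{hh}$, best responses give $\alpha_2=0$, then $\alpha_3=1$, and then $\alpha_1=0$, a contradiction.
- If $\alpha_1<p_{hh}$, they give $\alpha_2=1$, then $\alpha_3=0$, and then $\alpha_1=1$, a contradiction.

Hence $\alpha_1=p_{hh}$. Since agent 1 mixes, $\Phi_1=0$ and $\alpha_3=p_{hl}$. Since agent 3 then mixes, $\Phi_3=0$ and $\alpha_2=p_{hl}$.

*Existence and strictness.* Let $\Delta=p_{hh}-p_{hl}$ and $\Delta'=p_{hl}-p_{ll}$, both of which are positive by Lemma 1. At the stated profile, Equations 3 and 4 give the following expected scores.

| Agent, signal | Answer $l$ | Answer $h$ | Starred answer |
|---|---|---|---|
| 1, $h$ | $-p_h\Delta$ | $0$ | $0$ |
| 1, $l$ | $0$ | $-(1-p_l)\Delta'$ | $-2(1-p_l)\Delta'$ |
| 2, $h$ | $-p_h(1-p_{hh})\Delta$ | $0$ | $0$ |
| 2, $l$ | $-p_l(1-p_{hl})\Delta$ | $-p_l\Delta$ | $-2p_l\Delta$ |
| 3, $h$ | $-2p_h\Delta$ | $0$ | $-p_h\Delta$ |
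| 3, $l$ | $0$ | $-p_l\Delta$ | $0$ |

In every row, the maximizers are exactly the answers with the correct label. An agent $i\ge4$ has the same expected scores as agent 3 has for $l^*$ and $h$. The profile is therefore a signal-strict equilibrium.

*Regularity.* Every answer is used, and the Jacobian of $\Phi$ has exactly one nonzero entry in each row and each column. □

## More Than Two Signals

We now match Theorem 5 up to a constant factor in the number of extra answers. The construction starts from a scoring rule with $O(m)$ prior-dependent parameters and distributes these parameters over the agents' mixed strategies.

### A Scoring Rule with Few Parameters

Write $\langle f\rangle=E[\theta_1f(\theta)]$, and let
$$\mu_a=\langle\theta_a\rangle,\qquad\mu_{ab}=\langle\theta_a\theta_b\rangle,\qquad\xi_a=\theta_a/\mu_a,\qquad\lambda=\Big(\sum_a1/\mu_a\Big)^{-1}.$$
Consider the following square linear system in the unknowns $w_a$, $c_a$ for $1\le a\le m$ and $g_b$ for $2\le b\le m$:

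$$\sum_aw_a=1,\qquad w_b\mu_b=w_1\mu_1,\qquad c_a\mu_a=w_a\mu_{aa},\qquad(c_1+c_b-g_b)\mu_1=2w_b\mu_{1b}.\tag{5}$$

Solving for $w$, then $c$, and then $g$ shows that it has the unique solution
$$w_a^*=\lambda/\mu_a,\qquad c_a^*=\lambda\langle\xi_a^2\rangle,\qquad g_b^*=\lambda\langle(\xi_b-\xi_1)^2\rangle.$$

Since $\mu_{aa}<\mu_a$, we have $0<c_a^*<w_a^*<1$. Admissibility gives $g_b^*>0$, and the last equation of the system gives $g_b^*<c_1^*+c_b^*<w_1^*+w_b^*\le1$. Let $\varepsilon^*=g_2^*\cdots g_m^*$, so that $0<\varepsilon^*\le g_b^*$ for all $b\ge2$.

The *information score* for label $a$ will have conditional expectation
$$F_a(\theta)=\theta_1(2w_a\theta_a-c_a).$$
Like the quadratic scoring rule, it penalizes a squared distance.

**Lemma 7.** *At $w=w^*$ and $c=c^*$, for all signals $a\ne s$,*
$$E[\theta_s(F_s-F_a)]=\lambda\mu_s\langle(\xi_s-\xi_a)^2\rangle>0.$$

*Proof.* For every $a$, including $a=s$, we have $E[\theta_sF_a]=\lambda\mu_s\big(2\langle\xi_s\xi_a\rangle-\langle\xi_a^2\rangle\big)$. Subtracting gives the identity. The inequality is strict because $\theta_s/\theta_a$ is not constant. □

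### The Mechanism

We use the $8m-3$ *variables* in the table below, where $1\le a\le m$, $2\le b\le m$, and $\rho_1$ denotes the constant 1. Each variable has a *home* signal and a *test*, neither of which depends on the prior. Its *target* is the value it will take in equilibrium. By the inequalities above, all targets lie in $(0,1)$.

| Variable | Home | Test | Target |
|---|---|---|---|
| $w_b$ | 1 | $W_b\theta_b-W_1\theta_1$ | $w_b^*$ |
| $c_a$ | 1 | $C_a\theta_a-W_a\theta_a^2$ | $c_a^*$ |
| $g_b$ | 1 | $W_b\theta_b\theta_1-R_b\theta_1$ | $g_b^*$ |
| $w_1$ | 1 | $\theta_1(\sum_aw_a-1)$ | $w_1^*$ |
| $\rho_b$ | 1 | $\theta_1^2(\rho_b-\rho_{b-1}g_b)$ | $g_2^*\cdots g_b^*$ |
| $\varepsilon_a$ | $a$ | $\theta_1\theta_a(\varepsilon_a-\rho_m)$ | $\varepsilon^*$ |
| $W_a$ | $a$ | $\theta_1\theta_a(W_a-\varepsilon_aw_a)$ | $\varepsilon^*w_a^*$ |
| $C_a$ | $a$ | $\theta_1\theta_a(C_a-\varepsilon_ac_a)$ | $\varepsilon^*c_a^*$ |
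| $R_b$ | 1 | $\theta_1^2\big(2R_b-\varepsilon_1(c_1+c_b-g_b)\big)$ | $\varepsilon^*(c_1^*+c_b^*-g_b^*)/2$ |

We call the tests in the first three rows *measurements* and the remaining tests *arithmetic*. At the targets, the arithmetic tests vanish for every $\theta$, so a liar gains nothing from them. The measurements need not vanish for every $\theta$, but they are scaled by $\varepsilon^*$. In this way, the equilibrium itself lowers their stakes when another signal is hard to distinguish from signal 1.

**Answers.** Let $L=\lceil24m/n\rceil$. Make three *copies* $v^{(1)},v^{(2)},v^{(3)}$ of each variable $v$. List all copies, keeping those of one variable together, and deal them to the agents in cyclic order. Since $n\ge3$, the copies of a variable go to three different agents. No agent holds more than $L$ copies.

For each copy that she holds, an agent receives one extra answer, labeled with the home of the variable. In a truthful profile, the *value* of a copy is $L$ times the probability that its holder gives this answer when she has the home signal.

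Call an expression of the form $\theta_a$ or $v\,\theta_{\mathrm{home}(v)}$ a *factor*.

**Lemma 8.** *Fix an agent $i$ and a linear combination, with prior-independent coefficients, of products of at most two factors. There is a prior-independent function of the other agents' answers whose expectation given $\theta$, under every truthful profile, equals this combination. Here each occurrence of a variable is read as the value of a fixed copy not held by $i$.*

*Proof.* The indicator that a given agent reports label $a$ has conditional expectation $\theta_a$. The indicator of the answer for a copy of $v$, multiplied by $L$, has conditional expectation $\theta_{\mathrm{home}(v)}$ times the value of that copy.

Each factor can thus be obtained from at least two agents other than $i$. The two factors of a product can therefore be taken from different agents. Their answers are independent given $\theta$, so the expectations multiply. □

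Lemma 8 applies to every test, to every $F_a$, and to
$$J(\theta)=\sum_aW_a\theta_a.$$
For example, the test of $W_a$ equals $(W_a\theta_a)(\theta_1)-(\varepsilon_a\theta_a)(w_a\theta_1)$. To *pay* one of these expressions means to pay the function provided by the lemma.

**Scores.** An agent whose answer has label $a$ receives the sum of the following terms.

1. She is paid $mF_a$.
2. If $a=1$, she is paid $-J$.
3. If her answer is the extra answer for a copy of $v$, she is paid a *bet*. For $v^{(1)}$, the bet is $\theta_a(v^{(2)}-v^{(3)})$. For $v^{(2)}$, it is $\theta_a(v^{(3)}-v^{(1)})$. For $v^{(3)}$, it is the test of $v$.

The first two kinds of bet are paid directly from the indicators of the named copies, which other agents hold. There are finitely many possible scores, so one prior-independent positive affine map turns them into payments in $[0,1]$.

### Incentive Compatibility

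Let $x^*$ be the truthful profile in which the value of every copy is its target. Each extra answer then has probability in $(0,1/L)$. Hence $x^*$ is well defined and also uses every base answer.

**Lemma 9.** *The profile $x^*$ is the only solution of $\Phi(x)=0$ in which all copies have positive values. The Jacobian of $\Phi$ at $x^*$ is nonsingular.*

*Proof.* An extra answer differs from its base answer only by its bet. By Equation 1, each component of $\Phi$ is therefore a positive constant, depending on the prior but not on $x$, times one of the following:

- a difference $v^{(2)}-v^{(3)}$ or $v^{(3)}-v^{(1)}$;
- the expression in parentheses in an arithmetic test;
- $\langle H\rangle$ for a measurement $H$, since measurements are attached only to answers labeled 1.

The components of the first kind vanish exactly when the three copies of each variable agree. Given this, the components of the second kind vanish exactly when $\sum_aw_a=1$ and, writing $\varepsilon=\rho_m$,

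$$\rho_b=g_2\cdots g_b,\quad\varepsilon_a=\varepsilon,\quad W_a=\varepsilon w_a,\quad C_a=\varepsilon c_a,\quad2R_b=\varepsilon(c_1+c_b-g_b).\tag{6}$$

After these substitutions, the components of the third kind become

$$\varepsilon\,(w_b\mu_b-w_1\mu_1),\qquad\varepsilon\,(c_a\mu_a-w_a\mu_{aa}),\qquad\varepsilon\,\big(w_b\mu_{1b}-\tfrac12(c_1+c_b-g_b)\mu_1\big).\tag{7}$$

For $\varepsilon>0$, the conditions on $(w,c,g)$ are thus exactly System 5, and Equation 6 determines all other variables. This proves the first claim.

For the second claim, take a vector in the kernel of the Jacobian at $x^*$, and denote its entries by dots. By the components of the first kind, it has equal entries on the copies of each variable. By those of the second kind, it satisfies $\sum_a\dot w_a=0$ and the linearization of Equation 6. The remaining conditions are then the linearizations of the expressions in Equation 7.

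Each of these expressions has the form $\varepsilon\,\ell(w,c,g)$, where $\ell$ is linear and vanishes at the targets. Its linearization is therefore $\varepsilon^*\ell(\dot w,\dot c,\dot g)$. Since $\varepsilon^*>0$, the vector $(\dot w,\dot c,\dot g)$ solves the homogeneous version of System 5, and so it is zero. By the linearization of Equation 6, all other entries are zero as well. □

**Theorem 10.** *For all $n\ge3$ and $m\ge2$, there is a regular finite truth serum with payments in $[0,1]$ and at most $m+\lceil24m/n\rceil$ answers per agent. For every admissible prior, it has exactly one truthful equilibrium that uses every answer.*

*Proof.* By Lemma 9, at $x^*$ each agent is indifferent among the answers with the correct label. By the same lemma, it only remains to show that every answer with a wrong label is strictly worse.

At $x^*$, every bet other than a measurement has conditional expectation zero for all $\theta$. Every measurement is at most $J(\theta)$: its positive term is $W_b\theta_b$, $C_a\theta_a$ or $W_b\theta_b\theta_1$, and $C_a<W_a$.

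Consider an agent with signal $s$ who gives an answer labeled $a\ne s$. We compare this answer with her truthful base answer. There are three cases.

1. *$s\ne1$ and $a\ne1$.* Neither answer pays $-J$, and any bet has expectation zero. By Lemma 7, she strictly loses.
2. *$a=1$.* Her bet, if any, together with $-J$ has nonpositive expectation for every $\theta$. By Lemma 7, she again strictly loses.
3. *$s=1$.* She avoids the term $-J$, and any bet has expectation zero. We have $\langle J\rangle=\varepsilon^*\sum_{t=1}^m w_t^*\mu_t=m\varepsilon^*\lambda$. By Equation 1 and Lemma 7, her loss multiplied by $E[\theta_1]$ is
$$m\mu_1g_a^*-m\lambda\varepsilon^*.$$
This is positive because $\lambda<\mu_1$ and $\varepsilon^*\le g_a^*$. □

Let $K(n,m)$ be the least $K$ for which there is a regular finite truth serum with at most $K$ answers per agent. Theorems 5, 6 and 10 give the following.

**Corollary 11.** *For all $n\ge3$ and $m\ge2$,*
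$$m+\left\lceil\frac{m}{8(n-1)}\right\rceil\ \le\ K(n,m)\ \le\ m+\left\lceil\frac{24m}{n}\right\rceil.$$
*Moreover, $K(n,2)=3$ for all $n\ge3$, and $K(n,m)=m+1$ for all $n\ge24m$.*

## Other Properties & Discussion

Both mechanisms pay an amount in $[0,1]$ for every profile of answers. They therefore retain the ex post individual rationality and the numerical robustness of RBTS, and they can be scaled to any positive budget.

Theorem 5 does not assume regularity. For that larger class of mechanisms, it is asymptotically exact when $n$ is fixed.

**Proposition 12.** *For $n\ge3$, there is a finite truth serum, not necessarily regular, with $m+\lceil(m-1)/(n-1)\rceil$ answers per agent. Hence, for fixed $n\ge3$ and $m\to\infty$, the least number of extra answers per agent in a finite truth serum is $(1+o(1))\,m/(n-1)$.*

*Proof.* Give each agent $q=\lceil(m-1)/(n-1)\rceil$ extra answers labeled 1. Let $w$ be the probability vector with $w_a$ proportional to $\mu_{aa}^{-1/2}$. Pad $(w_1,\dots,w_{m-1})$ with zeros and cut it into $n-1$ blocks of length $q$. Agent $j<n$ uses block $j$ as the probabilities of her extra answers. Agent $n$ uses the sum of the blocks, whose entries add up to less than 1.

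For every agent $i$, each $w_a$ is then a prior-independent affine function of the other agents' probabilities. As in Lemma 8, we can pay every answer labeled $a$ one and the same amount, with conditional expectation $w_a\theta_1\theta_a$. For an agent with signal $s$, its expected value is proportional to $\mu_{sa}/\sqrt{\mu_{aa}}$. By the Cauchy–Schwarz inequality and admissibility, this is uniquely maximized at $a=s$. The matching lower bound is the second bound of Theorem 5. □

In this last mechanism, an agent is indifferent among her answers labeled 1 regardless of what the others do. It shows that the lower bound is sharp, but it gives her no reason to mix as required. In Theorems 6 and 10, the indifference conditions determine the mixing probabilities.

Our mechanisms assign different roles to different agents, and they rely on equilibrium play under a common prior. A shorter report need not mean easier reasoning, and we make no claim that learning dynamics converge to the equilibrium. The center learns every signal, but it no longer receives the agents' predictions.

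## Conclusion

In the setting of RBTS, the real-valued prediction can be replaced by a third answer for three of the agents. This requires no additional agents and no restriction on the prior, and misreporting a signal remains strictly costly. The equilibrium becomes mixed, which no finite mechanism can avoid. With $m$ signals and $n\ge3$ agents, the number of extra answers needed per agent is of order $\lceil m/n\rceil$. It remains open to find the exact constant for regular mechanisms, and to decide whether the same order can be achieved for $m\ge3$ with only one truthful equilibrium.
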